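\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{A Gram--Schmidt Solution of the Companion-Matrix Lyapunov Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be a real Hurwitz companion matrix with ones on the superdiagonal.
Ferrante and Wang, Colaneri and Chen proved that the solution of
$A^\top X+XA=-R$ is entrywise nonnegative for every real positive
semidefinite $R$. Equivalently, the solution of $AP+PA^\top=-Q$ is positive
semidefinite for every symmetric entrywise nonnegative $Q$. We give a short,
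self-contained proof. For positive definite $R$, we orthonormalize
$1,s,\dots,s^{n-1}$ in the inner product defined by $X^{-1}$. The
coefficients of the resulting polynomials form a triangular matrix $U$ with
$X=UU^\top$. A classical one-line argument shows that these polynomials are
Hurwitz, so $U$ has no negative entry. The semidefinite case follows by
continuity. The factorization also shows that $P$ is positive semidefinite
for every copositive $Q$.
\end{abstract}

\section{Introduction}

Quadratic Lyapunov functions, Gramians and steady-state covariances of a
linear system are computed from the two equations
\begin{align}
  A^\top X+XA&=-R, \label{eq:X}\\
  AP+PA^\top&=-Q. \label{eq:P}
\end{align}
If $A\in\R^{n\times n}$ is Hurwitz, each of them has exactly one solution,
and the formula
\begin{equation}\label{eq:integral}
  X=\int_0^\infty e^{A^\top t}Re^{At}\,dt
\end{equation}
shows that $X$ inherits positive definiteness or semidefiniteness from $R$.
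For a general $A$, the off-diagonal entries of $X$ may have either sign.

A conjecture of Fortuna, recorded in \cite{FerranteReal}, states that $X$ has
no negative entry when $R$ is positive semidefinite and $A$ is a Hurwitz
matrix of the form
\begin{equation}\label{eq:companion}
A=
\begin{bmatrix}
0&1&&\\
\vdots&&\ddots&\\
0&&&1\\
-a_0&-a_1&\cdots&-a_{n-1}
\end{bmatrix}\in\R^{n\times n}.
\end{equation}
Ferrante \cite{FerranteReal} treated the case of real eigenvalues by means of
Cauchy-like matrices. We know of two proofs of the full conjecture, one by
Ferrante \cite[Theorem~3]{FerranteDual} and one by Wang, Colaneri and Chen
\cite[Theorem~2.1]{WCC}. Both pass to the dual equation \eqref{eq:P}, express
its solutions through Horner polynomials, and normalize a controllability
Gramian. This reduces the problem to an inequality for pairs of coefficients
of $\adj(zI+M)$, where $M+M^\top$ is positive semidefinite. In
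\cite{FerranteDual} the inequality comes from the stability of a bivariate
determinant and a sign theorem for bivariate stable polynomials. In
\cite{WCC} it is proved by induction on the dimension, using a Cauchy--Binet
compression formula and the rank-one determinant identity.

The proof given here needs neither the reduction nor the inequality. It rests
on one observation: \emph{if $R$ is positive definite, the columns of the
upper triangular Cholesky factor $U$ in $X=UU^\top$ are the coefficient
vectors of Hurwitz polynomials.} Indeed, these columns are the orthonormal
polynomials of the inner product defined by $X^{-1}$, and \eqref{eq:X} says
that multiplication by $s$ is dissipative in that inner product.

To locate the zeros we divide out a linear factor and use orthogonality to
the quotient. This device is classical: it is the usual proof of Fej\'er's
theorem \cite{Fejer} that the zeros of orthogonal polynomials lie in the
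convex hull of the support of the measure. With \cite{FerranteDual,WCC} we
share two elementary facts, namely the sign of the coefficients of a real
stable polynomial in one variable and the trace identity linking \eqref{eq:X}
to \eqref{eq:P}. The closest earlier step is the recursion
\cite[eq.~(8)]{WCC}. When iterated, it yields a sum of products of
polynomials with nonnegative coefficients, so a nonnegative factorization is
implicit in that work, although it is not stated there.

Section~\ref{sec:aux} contains a lemma on orthogonal polynomials, and
Section~\ref{sec:main} deduces the theorem from it. These two sections are
the entire proof. Section~\ref{sec:larger} records two by-products,
Section~\ref{sec:control} gives a control interpretation, and
Section~\ref{sec:conclusions} concludes.

\medskip
{\bf Notation.}
We write $\Sn$ for the real symmetric $n\times n$ matrices. The symbols
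$\succeq$ and $\succ$ refer to definiteness, while $\geq$ and $>$ are meant
entrywise. A star denotes conjugate transposition. A matrix or a polynomial
is \emph{Hurwitz} if all its eigenvalues or zeros have negative real part. We
identify the vector $p=(p_0,\dots,p_{n-1})^\top\in\C^n$ with the polynomial
$p(s)=p_0+p_1s+\dots+p_{n-1}s^{n-1}$.

\section{An auxiliary result}\label{sec:aux}

The following lemma turns Fej\'er's argument into a statement about the
entries of a matrix.

\begin{lemma}\label{lem:gs}
Let $X\in\Sn$ be positive definite, and equip $\C^n$ with the inner product
$\langle p,q\rangle:=q^*X^{-1}p$. Suppose that
\begin{equation}\label{eq:dissipative}
  \Re\langle sq,q\rangle<0
  \qquad\text{for every nonzero $q\in\C^n$ with $\deg q\le n-2$.}
\end{equation}
Then $X=UU^\top$, where $U$ is upper triangular and $U_{ij}>0$ for $i\le j$.
\end{lemma}

\begin{proof}
Apply the Gram--Schmidt process to $1,s,\dots,s^{n-1}$. Since $X$ is real, we
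obtain real orthonormal polynomials $u_0,\dots,u_{n-1}$, where $u_k$ has
degree $k$ and a positive leading coefficient. The matrix
$U:=[\,u_0\ \cdots\ u_{n-1}\,]$ is upper triangular, and orthonormality reads
$U^\top X^{-1}U=I$. Hence $X=UU^\top$.

Let $\lambda\in\C$ be a zero of $u_k$, and write $u_k=(s-\lambda)q$. The
polynomial $q$ has degree $k-1\le n-2$. It is therefore a complex linear
combination of $u_0,\dots,u_{k-1}$, so that
\[
  0=\langle u_k,q\rangle=\langle sq,q\rangle-\lambda\langle q,q\rangle .
\]
By \eqref{eq:dissipative}, $\Re\lambda<0$. Thus the real polynomial $u_k$ is
a positive constant times a product of factors $s+\alpha$ and
$s^2+\beta s+\gamma$ with $\alpha,\beta,\gamma>0$, and its $k+1$ coefficients
are positive.
\end{proof}

\section{The two types of positivity for companion matrices}\label{sec:main}

We begin with a positive definite forcing term.

\begin{proposition}\label{prop:factor}
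Let $A$ be a real Hurwitz matrix of the form \eqref{eq:companion}, and let
$R\in\Sn$ satisfy $R\succ0$. Then the solution of \eqref{eq:X} is
$X=UU^\top$, where $U$ is upper triangular and $U_{ij}>0$ for $i\le j$. In
particular, $X>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:integral}, $X\succ0$. Let $q\ne0$ have degree at most $n-2$. Its
last entry is zero, so \eqref{eq:companion} gives $A^\top q=sq$. With
$w:=X^{-1}q\neq0$,
\[
  2\Re\langle sq,q\rangle
  =2\Re\,(w^*A^\top Xw)
  =w^*(A^\top X+XA)w
  =-w^*Rw<0 .
\]
Lemma~\ref{lem:gs} now provides $U$, and $X_{ij}\ge U_{in}U_{jn}>0$.
\end{proof}

The main theorem of \cite{FerranteDual} follows.

\begin{theorem}\label{thm:main}
Let $A$ be a real Hurwitz matrix of the form \eqref{eq:companion}, and let
$Q,R\in\Sn$. If $R\succeq0$, the solution of \eqref{eq:X} satisfies $X\geq0$.
If $Q\geq0$, the solution of \eqref{eq:P} satisfies $P\succeq0$.
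\end{theorem}

\begin{proof}
Let $R\succeq0$. For $\delta>0$, let $X_\delta$ solve \eqref{eq:X} with
$R+\delta I$ in place of $R$. Then $X_\delta>0$ by
Proposition~\ref{prop:factor}, and $X_\delta\to X$ as $\delta\to0$ by
linearity. Hence $X\geq0$.

Now let $Q\geq0$; the matrix $P$ is symmetric by uniqueness. Given
$y\in\R^n$, let $X\geq0$ be the solution of \eqref{eq:X} for $R=yy^\top$.
Then
\begin{equation}\label{eq:trace}
  y^\top Py=-\tr\bigl((A^\top X+XA)P\bigr)
  =-\tr\bigl(X(PA^\top+AP)\bigr)=\tr(XQ),
\end{equation}
and $\tr(XQ)=\sum_{i,j}X_{ij}Q_{ij}\ge0$.
\end{proof}

\section{Larger classes of matrices $A$ and $Q$}\label{sec:larger}

A matrix $X\in\Sn$ is \emph{completely positive} if $X=BB^\top$ for some
$B\geq0$. A matrix $Q\in\Sn$ is \emph{copositive} if $b^\top Qb\ge0$ for all
vectors $b\geq0$. Positive semidefinite matrices and entrywise nonnegative
matrices are copositive, and for $n\ge5$ there are copositive matrices that
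are not sums of matrices of these two kinds \cite{HallNewman}. Combining our
factorization with the change of basis of \cite[Theorem~4]{FerranteDual}
gives the following stronger form of that result.

\begin{theorem}\label{thm:cp}
Let $A=T^{-1}CT$, where $C$ is a real Hurwitz matrix of the form
\eqref{eq:companion} and $T\geq0$ is nonsingular, and let $Q,R\in\Sn$. If
$R\succeq0$, the solution of \eqref{eq:X} is completely positive. If $Q$ is
copositive, the solution of \eqref{eq:P} satisfies $P\succeq0$.
\end{theorem}

\begin{proof}
Suppose first that $T=I$, and write $X_\delta=U_\delta U_\delta^\top$ as in
Proposition~\ref{prop:factor}. The squares of the entries of $U_\delta$ sum
to $\tr X_\delta$, which stays bounded as $\delta\to0$. A convergent
subsequence gives $X=UU^\top$ with $U\geq0$.

For general $T$, the matrix $T^{-\top}XT^{-1}$ solves \eqref{eq:X} with $C$
and $T^{-\top}RT^{-1}$ in place of $A$ and $R$. It thus equals $UU^\top$ with
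$U\geq0$, and $X=BB^\top$ with $B:=T^\top U\geq0$.

Finally, the identity \eqref{eq:trace} holds for any Hurwitz $A$ and any
$Q\in\Sn$. Taking $R=yy^\top$ and denoting the columns of $B$ by $b_k$, we
get $y^\top Py=\sum_kb_k^\top Qb_k\ge0$ for copositive $Q$.
\end{proof}

\subsection{The adjugate inequality as a consequence}

The inequality underlying the earlier proofs, \cite[Lemma~2]{FerranteDual}
and \cite[Lemma~3.2]{WCC}, can now be deduced from Theorem~\ref{thm:main}. It
states that if $M\in\R^{n\times n}$, $M+M^\top\succeq0$ and
$\adj(zI+M)=\sum_{k=0}^{n-1}z^kF_k$, then
\[
  x^\top F_kF_l^\top x\ge0\qquad(x\in\R^n,\ 0\le k,l\le n-1).
\]
By continuity we may assume $M+M^\top\succ0$. Then
$\det(zI+M)=z^n+\sum_{k<n}a_kz^k$ is Hurwitz; let $A$ be its companion matrix
\eqref{eq:companion}. Comparing coefficients in
$\adj(zI+M)(zI+M)=\det(zI+M)I$ gives $F_{n-1}=I$ and $F_{k-1}+F_kM=a_kI$,
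where $F_{-1}:=0$. Therefore
$K:=[\,F_0^\top x\ \cdots\ F_{n-1}^\top x\,]$ satisfies $KA=-M^\top K$, and
$X=K^\top K$ solves \eqref{eq:X} with $R=K^\top(M+M^\top)K\succeq0$. The
entries of $X$ are the numbers $x^\top F_kF_l^\top x$, which are thus
nonnegative.

\section{A control interpretation}\label{sec:control}

Under the assumptions of Proposition~\ref{prop:factor}, the state of
$\dot x=Ax$ has the form $x=(\eta,\dot\eta,\dots,\eta^{(n-1)})^\top$ for a
scalar signal $\eta$. The factorization of $X$ becomes
\[
  x^\top Xx=\sum_{k=0}^{n-1}\bigl(u_k(\tfrac{d}{dt})\,\eta\bigr)^2 .
\]
So every strict quadratic Lyapunov function of a companion system is the sum
of the squared residuals of $n$ stable equations
$u_k(\frac{d}{dt})\eta=0$, one of each order from $0$ to $n-1$. The equation
of order $n-1$ defines the hyperplane $b^\top Xx=0$, where
$b=(0,\dots,0,1)^\top$. Its stability is familiar from the Lyapunov
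construction of sliding surfaces \cite{SDO}.

\section{Conclusions}\label{sec:conclusions}

For a real Hurwitz companion matrix and $R\succ0$, the entries of $X$ are
positive because $X^{-1}$ defines an inner product whose orthogonal
polynomials are Hurwitz. A limit and a trace identity then give both
assertions of the companion-matrix theorem, with no condition on the reality
or multiplicity of the eigenvalues. The problem raised in \cite{FerranteDual}
of describing all state matrices with these positivity properties is not
addressed here. Theorem~\ref{thm:cp} suggests a related question: if a
Hurwitz matrix $A$ gives $X\geq0$ for every $R\succeq0$, must all these
solutions be completely positive?

\end{document}
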